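\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\mathrm{d}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\title{A Midpoint Proof of the Continuity of Geodesically Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short and complete proof that a geodesically convex function on a Riemannian manifold is Lipschitz near each interior point of its domain. The delicate step is a local upper bound, which Brunel and Pansu obtained by rescaling the metric to a Euclidean one. We obtain it directly, by observing that successive midpoints of points on the coordinate axes form a chart. We end with an example in which this bound fails in a locally compact geodesic space.
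\end{abstract}

\section{Introduction}

A convex function on $\R^n$ is bounded above near an interior point of its domain, because that point can be surrounded by a polytope with vertices in the domain. Local Lipschitz continuity follows (see \cite[Section 10]{rockafellar} for the Euclidean theory). The Riemannian version was stated by Udri\c{s}te \cite{udriste}, and a version for real-valued functions on complete Finsler manifolds appears in \cite[Proposition 2.2]{sabau}. Brunel and Pansu \cite{brunel} pointed out that Udri\c{s}te takes the upper bound for granted, and they proved it. They fix $n+1$ vertices, interpolate between them along successive geodesics, and show that varying the $n$ stepsizes covers a neighborhood of the given point. For this, they introduce a family of rescaled metrics, prove that its geodesics vary smoothly up to the Euclidean limit, compute a Jacobian in the limit, and come back by the implicit function theorem. The principle of gaining one dimension with each geodesic interpolation is already present in the work of Cheeger and Gromoll on convex sets \cite[Section 1]{cheeger}.

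In this note, we keep the successive interpolations of \cite{brunel}, but we freeze the stepsizes at $1/2$ and move the vertices instead. We can then differentiate at the configuration where all the vertices coincide with the given point. There, each partial derivative involves a single geodesic, and it can be read off exactly, whatever the metric. The rescaled metrics, the limit and the Jacobian computation all disappear, and so does the need for convex neighborhoods.

\section{Main result}

Throughout this section, $(M,g)$ is a smooth $n$-dimensional Riemannian manifold without boundary, not necessarily complete, with distance $\dist$ and open balls $B(x,r)$. As in \cite{brunel}, a \emph{geodesic} is a minimizing path $\gamma:[0,1]\to M$ of constant speed. A function $f:M\to\R\cup\{\infty\}$ is \emph{geodesically convex} if
$$f(\gamma(t))\leq (1-t)f(\gamma(0))+tf(\gamma(1))$$
for every geodesic $\gamma$ and every $t\in(0,1)$. Its \emph{domain} is the set where it is finite. We prove the following statement, which is \cite[Theorem 1]{brunel}.

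\begin{theorem}\label{thm:main}
If $f:M\to\R\cup\{\infty\}$ is geodesically convex and $x$ is an interior point of its domain, then $f$ is Lipschitz on a neighborhood of $x$.
\end{theorem}

Our tools are the inverse function theorem and the basic local properties of the exponential map \cite[Chapter 3, Proposition 3.6, Theorem 3.7 and Remark 3.8]{docarmo}. Namely, given $x\in M$, there are $\varepsilon>0$ and an open neighborhood $U$ of $x$, which may be shrunk at will, such that:
\begin{enumerate}[(a)]
\item For $p\in U$ and $v\in T_pM$ with $|v|<\varepsilon$, the path $t\in[0,1]\mapsto\Exp_p(tv)$ is a geodesic of length $|v|$.
\item For $p,q\in U$, exactly one $v\in T_pM$ with $|v|<\varepsilon$ satisfies $\Exp_p(v)=q$. This vector, written $\Log_p(q)$, depends smoothly on $(p,q)$.
\end{enumerate}
Hence the \emph{midpoint} $p*q=\Exp_p\big(\frac12\Log_p(q)\big)$ is a smooth map from $U\times U$ to $M$. Reversing the geodesic and using uniqueness in (b) gives $p*q=q*p$. In particular, for all small $v\in T_xM$,
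\begin{equation}\label{eq:half}
\Exp_x(v)*x=x*\Exp_x(v)=\Exp_x(v/2).
\end{equation}

\begin{definition}\label{def:chart}
Let $e_1,\ldots,e_n$ be a basis of $T_xM$ and let $c_i(s)=\Exp_x(se_i)$. For $t=(t_1,\ldots,t_n)$ near $0\in\R^n$, set
$$\Phi(t)=\Big(\cdots\big((x*c_1(t_1))*c_2(t_2)\big)\cdots\Big)*c_n(t_n).$$
\end{definition}

In the terminology of \cite{brunel}, $\Phi(t)$ is an iterated barycenter with all stepsizes equal to $1/2$. The formula imitates the canonical coordinates of the second kind on a Lie group, with the midpoint in place of the product.

\begin{lemma}\label{lem:chart}
The map $\Phi$ is a diffeomorphism from a neighborhood of $0$ onto a neighborhood of $x=\Phi(0)$.
\end{lemma}

\begin{proof}
Since $c_i(0)=x$ and $x*x=x$, the composition $\Phi$ is defined and smooth near $0$, and $\Phi(0)=x$. Suppose that all coordinates of $t$ other than $t_i$ vanish. Then the first $i-1$ midpoints equal $x$, and by \eqref{eq:half} each of the remaining $n-i+1$ halves the parameter along $c_i$. So
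$$\Phi(0,\ldots,0,t_i,0,\ldots,0)=c_i\big(t_i/2^{\,n-i+1}\big).$$
The vectors $\partial_i\Phi(0)=e_i/2^{\,n-i+1}$ thus form a basis of $T_xM$, and the inverse function theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Take $U$ inside the domain of $f$, and choose the basis so that $|e_i|<\varepsilon$ and $c_i(\pm1)\in U$ for all $i$. Let $A<\infty$ be the largest value of $f$ at the $2n+1$ points $x,c_1(\pm1),\ldots,c_n(\pm1)$. By (a) and convexity, $f(c_i(s))\leq A$ for $|s|\leq1$. Since $f(p*q)\leq\max(f(p),f(q))$, we get $f\circ\Phi\leq A$ near $0$. By Lemma~\ref{lem:chart}, there is $r\in(0,\varepsilon/2)$ such that $B(x,3r)\subseteq U$ and $f\leq A$ on $B(x,3r)$.

\emph{Lipschitz bound.} This step is the classical one (compare \cite{udriste} and \cite[Lemma 4.3]{lewis}). Let $p,q\in B(x,r)$ be distinct. By (a) and (b), the geodesic from $p$ to $q$ extends beyond $q$ to a geodesic of length $2r$. Its endpoint lies in $B(x,3r)$, so convexity gives
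\begin{equation}\label{eq:slope}
f(q)-f(p)\leq\frac{\dist(p,q)}{2r}\,\big(A-f(p)\big),
\end{equation}
which also holds for $p=q$. Taking $q=x$ yields $f(x)-f(p)\leq\frac12(A-f(p))$, that is, $A-f(p)\leq2(A-f(x))$. Inserting this in \eqref{eq:slope} and exchanging $p$ and $q$, we conclude that
\[
|f(q)-f(p)|\leq\frac{A-f(x)}{r}\,\dist(p,q)\qquad\text{for all }p,q\in B(x,r).\qedhere
\]
\end{proof}

The same chart gives the Riemannian form of a familiar criterion for differentiability \cite[Theorem 25.2]{rockafellar}.

\begin{corollary}
Let $f$ and $x$ be as in Theorem~\ref{thm:main}, and let $c_1,\ldots,c_n$ be as in Definition~\ref{def:chart}. If each $f\circ c_i$ is differentiable at $0$, then $f$ is differentiable at $x$.
\end{corollary}

\begin{proof}
Assume that $f(x)=0$, and let $\ell$ be the linear form on $T_xM$ with $\ell(e_i)=(f\circ c_i)'(0)$. Applying convexity to each of the $n$ midpoints gives
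$$f(\Phi(t))\leq\sum_{i=1}^n\frac{f(c_i(t_i))}{2^{\,n-i+1}}=\ell\big(D\Phi(0)t\big)+o(|t|).$$
By Lemma~\ref{lem:chart}, for small $v\in T_xM$ we can write $\Exp_x(v)=\Phi(t)$ with $|t|=O(|v|)$ and $D\Phi(0)t=v+o(|v|)$. Thus $R(v)=f(\Exp_x(v))-\ell(v)$ satisfies $R(v)\leq o(|v|)$. Since $x$ is the midpoint of $\Exp_x(v)$ and $\Exp_x(-v)$, we also have $R(v)\geq-R(-v)$. Hence $R(v)=o(|v|)$.
\end{proof}

\section{Beyond Riemannian manifolds}

The second step in the proof of Theorem~\ref{thm:main} works in any geodesic space where geodesics near $x$ can be extended to a fixed length. The first step uses the smooth structure. Brunel and Pansu \cite[Section 3]{brunel} construct discontinuous convex functions on two metric stars. One star is not locally compact. The other is compact, but its center is not \emph{geodesically interior}: the geodesics containing it cannot all be extended to a fixed distance on both sides. The following example shows that the upper bound can fail even when both conditions hold.

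Consider a Euclidean plane $P=\R^2$ and disjoint copies of the sectors
$$S_k=\{(s,t)\in\R^2:0\leq t\leq s/k\},\qquad k\geq1.$$
Glue all these pieces along the half-line $L=\{(s,0):s\geq0\}$, and call $X$ the resulting length space and $o$ its origin. The distance is Euclidean within each piece, and for $p,q$ in different pieces it equals $\min_{z\in L}(|p-z|+|z-q|)$. So $X$ is a geodesic space, and each geodesic is either a segment in one piece or a union of two segments meeting on $L$. Define $f:X\to\R$ by $f=0$ on $P$ and $f(s,t)=k^3t$ on $S_k$.

\begin{lemma}
The space $X$ is locally compact and $o$ is geodesically interior. The function $f$ is geodesically convex and is unbounded on every neighborhood of $o$.
\end{lemma}

\begin{proof}
Points of $S_k\cap B(o,\rho)$ lie within distance $\rho/k$ of $L$. A bounded sequence therefore has a subsequence that stays in one piece or approaches $L$, and in both cases a further subsequence converges. This gives local compactness.

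A segment from $p\in P$ to $o$ extends straight through $o$ in $P$. A segment from $p\in S_k$ to $o$ extends to a geodesic ending at $q=(-1,0)\in P$, because for all $z\in L$,
$$|p-z|+|z-q|=|p-z|+|z|+1\geq|p|+1.$$
Dilations centered at $o$ multiply all distances by a constant, so any geodesic passing through $o$ extends as far as we wish on both sides.

The function $f$ is nonnegative, affine on each piece and zero on $L$. Along a geodesic it is therefore either affine, or affine on two intervals with a minimum at their common endpoint. In both cases it is convex. Finally, the points $(1/k,1/k^2)\in S_k$ tend to $o$, and $f$ takes the value $k$ there.
\end{proof}

In this example, geodesics that meet the free edge of a sector transversally cannot be extended. We leave open whether the upper bound holds in every locally compact geodesic space with the stronger extension property of \cite{lewis}, which concerns all geodesics near the given point.

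\end{document}
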